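# Can Momentum Hurt Frank Wolfe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated Frank Wolfe (AFW) method of Li, Coutiño, Giannakis and Leus was proposed as a momentum variant that dominates Frank Wolfe (FW). We show that its momentum can cost a full order of convergence. On a five-dimensional box there is a strongly convex loss, with condition number arbitrarily close to one, on which FW converges at rate $\mathcal O(1/k^2)$ while every iterate of AFW has error $\Omega(1/k)$. This loss is twice differentiable, and its Hessian is discontinuous only at the minimizer. That discontinuity is necessary. When the Hessian is continuous and positive definite near the minimizer, we prove that AFW converges at rate $\mathcal O(1/k^2)$ on every polytope, wherever the minimizer lies. With a Lipschitz Hessian, strict complementarity and a larger step size constant, an average of its query points converges at rate $\mathcal O(1/k^4)$. These results come from viewing AFW as a second-order sigma-delta modulator.

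## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X} f(x), \tag{1}$$

where $f$ is smooth and convex, and $\mathcal X\subset\mathbb R^d$ is convex and compact. We write $x^*$ for a minimizer. When linear functions are cheap to minimize over $\mathcal X$, a standard choice for (1) is FW (Frank and Wolfe, 1956; Jaggi, 2013). With predetermined step sizes it needs neither function values nor problem constants.

Li et al. (2020) studied AFW, which adds Nesterov-type momentum to FW at almost no cost per iteration. They proved that AFW keeps the general $\mathcal O(1/k)$ bound and attains $\tilde{\mathcal O}(1/k^2)$ on certain active norm balls, and concluded that it dominates FW.

That comparison is between upper bounds. FW often converges much faster than its general bound, and nothing in the analysis says that AFW keeps up on those problems. We therefore ask: *is there a problem on which adding momentum makes FW slower by an order of convergence?* There is, and for strongly convex losses on polytopes the answer depends on the continuity of the Hessian at one point.

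### 1.1 Related works

*FW with momentum.* Up to initialization, AFW is the primal-dual averaging method of Lan (2013). Its known fast rates rely on consecutive linear subproblems having nearby solutions. This holds on curved sets when the gradient does not vanish (Li et al., 2020; see Kerdreux et al., 2021, for a related scheme). On the $\ell_1$ ball, the hypothesis of Li et al. forces $x^*$ to be a vertex. Section 1.1 of Wirth et al. (2023) also credits AFW, there called MFW, with the rate $\mathcal O(1/k^2)$ on polytopes under strong convexity and strict complementarity. We know of no proof of this statement. Corollary 1 shows that it fails without further regularity, and Theorem 2 proves it for a continuous Hessian.

*Fast rates without momentum.* For strongly convex losses, FW with predetermined steps converges at rate $\mathcal O(1/k^2)$ when $x^*$ is interior, and also on polytopes under strict complementarity (Chen et al., 2010; Bach, 2021; Wirth et al., 2023, 2025). To our knowledge this is the best published rate with predetermined steps on a polytope when $x^*$ is not a vertex; Pokutta (2026) gives a recent overview. Away-step methods converge linearly (Lacoste-Julien and Jaggi, 2015), but they use an active set together with a line search or problem constants. They are outside the class considered here.

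*Failures of momentum.* The heavy ball method can cycle on strongly convex functions (Lessard et al., 2016; Goujaud et al., 2025). A recent preprint (arXiv:2612.18620) finds cycles for a heavy ball FW iteration on composite problems. AFW always converges, so a slow example for it must follow an infinite trajectory. Prescribing a trajectory and then fitting a convex function to it is a strategy we take from Goujaud et al. (2025) and Bolte et al. (2022). The classical $\Omega(1/k)$ lower bounds (Jaggi, 2013; Lan, 2013) require the dimension to grow with $k$, and they apply equally to FW.

*Bounded additive recursions.* Rescaled FW is a first-order additive recursion. Boundedness of such recursions goes back to the perceptron cycling theorem, whose proof uses induction on the dimension (Block and Levin, 1970). Harks (2026) combines rescaling with a cycling theorem to analyze FW for variational inequalities. Our upper bound follows this general plan for a second-order recursion. Its scalar, time-invariant case is the double-loop sigma-delta modulator, whose boundedness is known (Farrell and Feely, 1998).

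### 1.2 Our contributions

We construct one fixed problem on which FW has error $\mathcal O(1/k^2)$ and AFW has error $\Theta(1/k)$ (Theorem 1). The separation persists with an active constraint, on an $\ell_1$ ball, and for heavy ball momentum.

We then prove that AFW has error $\mathcal O(1/k^2)$ on every polytope if the Hessian is continuous and positive definite near $x^*$ (Theorem 2). Strict complementarity is not needed, and the subproblem solutions may jump between distant vertices forever. This covers $\ell_1$-constrained logistic regression with arbitrary data, where Li et al. observed acceleration numerically.

Finally, we show that momentum can improve on the rates known for FW. It provides a computable optimality certificate of size $\tilde{\mathcal O}(1/k^2)$ and, under two further conditions, a feasible point with error $\mathcal O(1/k^4)$ (Theorem 3).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The positive constants $c$ and $C$ do not depend on the iteration number and may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all large $k$.

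## 2 Preliminaries

The following three assumptions are in force throughout.

**Assumption 1** (Smoothness). The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz.

**Assumption 2** (Convexity). The function $f$ is convex.

**Assumption 3** (Constraint set). The set $\mathcal X$ is convex and compact, with diameter $D$.

FW computes $v_{k+1}\in\arg\min_{x\in\mathcal X}\langle\nabla f(x_k),x\rangle$ and sets $x_{k+1}=(1-\delta_k)x_k+\delta_kv_{k+1}$. We call such a linear minimization an *FW step*. AFW applies the FW step to an average of gradients.

> **Algorithm 1: AFW** (Li et al., 2020). Start from $v_0=x_0\in\mathcal X$ and $\theta_0=0$. For $k=0,1,\dots$:
>
> 1. $y_k=(1-\delta_k)x_k+\delta_kv_k$
> 2. $\theta_{k+1}=(1-\delta_k)\theta_k+\delta_k\nabla f(y_k)$
> 3. $v_{k+1}\in\arg\min_{x\in\mathcal X}\langle\theta_{k+1},x\rangle$
> 4. $x_{k+1}=(1-\delta_k)x_k+\delta_kv_{k+1}$

For both methods we use

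$$\delta_k=\frac{\alpha}{k+\beta},\qquad \alpha\in\{2,3,\dots\},\quad \beta\ge\alpha. \tag{2}$$

Li et al. take $(\alpha,\beta)=(2,3)$, and Wirth et al. (2023) take $\beta=\alpha$. Define $A_k=\prod_{r=1}^{\alpha}(k+\beta-r)$ and $t_k=(k+\beta-1)/\alpha$. Then

$$1-\delta_k=\frac{A_k}{A_{k+1}},\qquad t_{k+1}=\frac1{\delta_k},\qquad (1-\delta_k)t_{k+1}^2\le t_k^2. \tag{3}$$

On a polytope, *strict complementarity* means that $x^*$ is in the relative interior of the face $\arg\min_{x\in\mathcal X}\langle\nabla f(x^*),x\rangle$.

## 3 Connections between momentum and sigma-delta modulation

We measure the progress of AFW by the energy

$$W_k=t_k^2\big[f(x_k)-f(x^*)+\langle\theta_k,x^*-v_k\rangle\big].$$

The inner product is nonnegative, so bounded energy implies the rate $\mathcal O(1/k^2)$. Let $B_k(x)=f(x)-f(y_k)-\langle\nabla f(y_k),x-y_k\rangle\ge0$.

**Lemma 1.** *AFW satisfies $W_{k+1}-W_k\le\Delta_k\le LD^2/2$, where*

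$$\Delta_k=\delta_k^{-2}\big[B_k(x_{k+1})-(1-\delta_k)B_k(x_k)-(1-\delta_k)\langle\theta_k,v_{k+1}-v_k\rangle\big].$$

Thus $W_k=\mathcal O(k)$, which is the general rate. The estimate sequence of Li et al. keeps only the first term of $\Delta_k$. We will need all three.

**AFW as a modulator.** For motivation, take $f(x)=\frac12\|x\|^2$ and $x^*=0$. Put $u=x/\delta$ and $w=\theta/\delta^2$, and formally let $\delta\to0$ in Algorithm 1. This gives the following system.

**Definition 1** (Orbit). Let $S$ be a nonempty finite subset of a finite-dimensional Euclidean space $U$. An *orbit on $S$* is a sequence $(u_j,w_j,v_j)\in U\times U\times S$ such that

$$v_j\in\arg\min_{v\in S}\langle w_j,v\rangle,\qquad w_{j+1}=w_j+u_j+v_j,\qquad u_{j+1}=u_j+v_{j+1}.$$

Its energy is $H_j=\frac12\|u_j\|^2-\langle w_j,v_j\rangle$.

When $S$ consists of two real numbers, this is the double-loop sigma-delta modulator with constant input. Expanding the squares gives

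$$H_{j+1}-H_j=h(w_j,v_j,v_{j+1})\le\tfrac12\operatorname{diam}(S)^2, \tag{4}$$

where $h(w,v,v')=\frac12\|v'-v\|^2-\frac12\|v\|^2-\langle w,v'-v\rangle$. A switch between points of $S$ can raise the energy, but such gains cannot be sustained.

**Lemma 2.** *Every orbit satisfies $\liminf_{j\to\infty}H_j/j\le0$.*

**Why the Hessian matters.** Adding an error $e_j$ to the update of $w_j$ adds $-\langle e_j,v_{j+1}\rangle$ to the energy increment. This suggests that bounded errors can make the energy grow linearly. In the original variables, these are gradient perturbations of size $1/k$ that vary over distances of size $1/k$. A bounded Hessian permits such perturbations, while a continuous Hessian excludes them. The next two sections make this precise.

## 4 FW can suffer from momentum

**Theorem 1.** *Fix step sizes (2) and $\epsilon\in(0,1)$. There are a box $\mathcal X=[-1,1]^4\times[0,M]$ and a function $f$, with minimizer $x^*$ in the interior of $\mathcal X$, such that:*

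*(i) $f$ is twice differentiable on $\mathbb R^5$ and infinitely differentiable away from $x^*$, with $\|\nabla^2f(x)-I\|\le\epsilon$ for all $x$;*

*(ii) AFW started at $x_0=0$ has unique FW steps, and $f(x_k)-f(x^*)\ge c/k$ for every $k\ge1$;*

*(iii) FW with any step sizes (2) and any starting point satisfies $f(x_k)-f(x^*)=\mathcal O(1/k^2)$.*

By Lemma 1, the order in (ii) is the worst possible. Part (iii) is the known interior rate of FW.

The loss is a quadratic plus one small bump at each query point $y_k$. In four coordinates, the bumps keep AFW on two spirals of radius about $1/\sqrt k$. For the bumps to have small Hessians, the query points must be separated by a large multiple of $1/k$. The spirals have incommensurate frequencies, which separates points that are far apart in time. The fifth coordinate is an unperturbed scalar run of AFW, and it separates points that are close in time.

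**Corollary 1.** *The rates $\Omega(1/k)$ with momentum and $\mathcal O(1/k^2)$ without it, from a common starting point, also occur:*

*(i) on a box in $\mathbb R^6$, with a strongly convex loss, $\nabla f(x^*)\ne0$ and strict complementarity;*

*(ii) on the unit $\ell_1$ ball of $\mathbb R^{16}$, with a strongly convex function of an affine map as the loss;*

*(iii) for heavy ball FW (Li et al., 2021), that is, Algorithm 1 with $y_k=x_k$.*

## 5 A continuous Hessian restores acceleration

### 5.1 AFW acceleration on every polytope

**Assumption 4** (Polytope). We have $\mathcal X=\operatorname{conv}V$ for a finite set $V$. Each FW step returns a point of $V$, with ties broken arbitrarily.

**Assumption 5** (Continuous Hessian). The function $f$ is twice continuously differentiable near $x^*$, and $\nabla^2f(x^*)$ is positive definite.

**Theorem 2.** *Under Assumptions 1–5, AFW with step sizes (2) has $\sup_kW_k<\infty$ from every starting point. In particular,*

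$$f(x_k)-f(x^*)=\mathcal O(1/k^2).$$

The order is exact when $x^*\notin V$, because then $\|x_{k+1}-x_k\|\asymp1/k$. The theorem includes $f(x)=x^2$ on $[-1,1]$, which Li et al. used to illustrate the obstacle to acceleration.

It also applies to $f(x)=g(Qx)$ for any matrix $Q$, provided $g$ satisfies the assumptions on $Q\mathcal X$. Indeed, $Qx_k$ is then an AFW run for $g$ with FW steps in $QV$. Least squares and logistic regression on any polytope are examples.

**The constant.** Our proof uses compactness and gives no explicit constant. No constant depending only on the step sizes, $\mathcal X$, $x^*$ and the eigenvalue bounds of the Hessian is possible. To see this, keep only the first $n$ bumps in Theorem 1. The resulting loss is infinitely differentiable, obeys the same eigenvalue bounds, and has the same first $n$ iterates. Its error at iteration $n$ is therefore at least $c/n$.

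### 5.2 Faster rates from the momentum

Theorem 2 also controls $\theta_k$, and this gives information beyond the error of $x_k$. Define

$$\Psi_k(x)=\sum_{j<k}\frac{A_{j+1}-A_j}{A_k-A_0}\big[f(y_j)+\langle\nabla f(y_j),x-y_j\rangle\big].$$

This is a normalized version of the lower model of Li et al. It is minimized over $\mathcal X$ at $v_k$, so $\Psi_k(v_k)$ is a computable lower bound on $f(x^*)$. Define also the feasible averages $\bar y_0=x_0$ and $\bar y_{k+1}=(1-\delta_k)\bar y_k+\delta_ky_k$.

**Theorem 3.** *Let Assumptions 1–5 hold. Put $\eta_k=k^{-2}\ln k$ if $\alpha=2$, and $\eta_k=k^{-2}$ if $\alpha\ge3$.*

*(i) The certificate satisfies $f(x_k)-\Psi_k(v_k)=\mathcal O(\eta_k)$.*

*(ii) If $\nabla^2f$ is Lipschitz near $x^*$ and strict complementarity holds, then*

$$\|\bar y_k-x^*\|=\mathcal O(\eta_k),\qquad f(\bar y_k)-f(x^*)=\mathcal O\big(\eta_k^2+\|\nabla f(x^*)\|\,k^{-\alpha}\ln k\big).$$

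The error in (ii) is $\mathcal O(1/k^4)$ for $\alpha\ge5$. With the original step size $2/(k+3)$ and an interior minimizer, it is $\mathcal O(\ln^2k/k^4)$. Each iteration still uses one gradient and one FW step.

## 6 Conclusions

AFW does not dominate FW. For strongly convex losses on polytopes, its error is $\mathcal O(1/k^2)$ when the Hessian is continuous, and it can be $\Theta(1/k)$ when continuity fails at the minimizer alone. With more regularity, the same momentum yields the rate $\mathcal O(1/k^4)$. We have not determined the smallest dimension in which momentum can hurt, or whether it can hurt for a quadratic loss on a set that is not a polytope.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 1

The function $f-B_k$ is affine with slope $\nabla f(y_k)$. Line 4 of Algorithm 1 therefore gives

$$f(x_{k+1})=B_k(x_{k+1})+(1-\delta_k)\big[f(x_k)-B_k(x_k)\big]+\delta_k\big[f(x^*)-B_k(x^*)+\langle\nabla f(y_k),v_{k+1}-x^*\rangle\big].$$

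Line 2 gives

$$\langle\theta_{k+1},x^*-v_{k+1}\rangle=(1-\delta_k)\langle\theta_k,x^*-v_{k+1}\rangle+\delta_k\langle\nabla f(y_k),x^*-v_{k+1}\rangle.$$

Adding the two identities and subtracting $f(x^*)$, we obtain

$$W_{k+1}/t_{k+1}^2=(1-\delta_k)W_k/t_k^2+\delta_k^2\Delta_k-\delta_kB_k(x^*).$$

Since $W_k\ge0$, (3) yields $W_{k+1}\le W_k+\Delta_k$. The last two terms of $\Delta_k$ are nonpositive, and $B_k(x_{k+1})\le\frac L2\|x_{k+1}-y_k\|^2\le\frac L2\delta_k^2D^2$. ∎

### A.2 Proof of Lemma 2

The next lemma extracts an exact orbit from approximate ones, even when their states are unbounded. It is used again in Appendix C.

**Lemma 3.** *Let $S\subset U$ be finite. For $0\le j\le n$, let $(u_j^n,w_j^n,v_j^n)\in U\times U\times S$, where $v_j^n$ minimizes $\langle w_j^n,\cdot\rangle$ over $S$. Suppose that for each fixed $j$, as $n\to\infty$,*

$$u_{j+1}^n=u_j^n+v_{j+1}^n+o(1),\qquad w_{j+1}^n=w_j^n+\gamma_j^n(u_j^n+v_j^n)+o(1), \tag{5}$$

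*with scalars $\gamma_j^n\to1$. Then there are a subsequence, an index $J$ and a nonempty $S'\subset S$ with the following properties. Here $P'$ is the orthogonal projection onto $U'=\operatorname{span}(S'-S')$.*

*(a) For each $j$, the sequence $v_j^n$ is eventually equal to some $v_j$, and $v_j\in S'$ for $j\ge J$.*

*(b) For each $j$, both $P'u_j^n$ and $P'w_j^n$ converge.*

*(c) There is an orbit on $P'S'\subset U'$, indexed by $j\ge J$ and with energies $H'_j$, such that*

$$h(w_j^n,v_j^n,v_{j+1}^n)\to H'_{j+1}-H'_j-\tfrac12\operatorname{dist}(0,\operatorname{aff}S')^2\qquad(j\ge J).$$

*Proof.* By a diagonal argument, each $v_j^n$ is eventually equal to some $v_j$ along a subsequence. Let $S'$ be the set of points occurring infinitely often in $(v_j)$. Then (a) holds for some $J$.

Fix distinct $v,v'\in S'$ and put $a=v-v'$. For each fixed $j$, (5) gives

$$\langle w_j^n,a\rangle=\langle w_0^n,a\rangle+\sigma_j^n\langle u_0^n,a\rangle+\mathcal O(1),\qquad \sigma_j^n=\sum_{i<j}\gamma_i^n\to j.$$

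Choose $j_1<j_2<j_3$ with $v_{j_1}=v_{j_3}=v$ and $v_{j_2}=v'$. At these indices the left side is respectively nonpositive, nonnegative and nonpositive. Comparing $j_1$ with $j_2$ bounds $\langle u_0^n,a\rangle$ from below, and comparing $j_2$ with $j_3$ bounds it from above. The signs at $j_1$ and $j_2$ then bound $\langle w_0^n,a\rangle$ from both sides.

These vectors $a$ span $U'$. Hence $P'u_0^n$ and $P'w_0^n$ converge along a further subsequence, and (5) gives (b).

Call the limits $u_j$ and $w_j$. For $j\ge J$ and $v\in S'$,

$$\langle w_j,P'v-P'v_j\rangle=\lim_n\langle w_j^n,v-v_j\rangle\ge0.$$

Thus $(u_j,w_j,P'v_j)_{j\ge J}$ is an orbit on $P'S'$. Part (c) follows from (4), because $v_{j+1}-v_j\in U'$ and $\|v_j\|^2=\|P'v_j\|^2+\operatorname{dist}(0,\operatorname{aff}S')^2$. ∎

**Proof of Lemma 2.** We use induction on $\dim U$. In dimension zero the energy vanishes.

Suppose that $\liminf H_j/j>\eta>0$. Then $H_j-\eta j\to\infty$, so this sequence attains its minimum on every tail. Hence there are $k_n\to\infty$ with

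$$H_{k_n+t}-H_{k_n}\ge\eta t\qquad\text{for all }t\ge0.$$

Apply Lemma 3 to the orbit shifted by $k_n$. If $U'=U$, then (b) makes $H_{k_n}$ bounded along the subsequence, which is false. So $\dim U'<\dim U$. By (4) and (c),

$$\eta t\le\tfrac J2\operatorname{diam}(S)^2+H'_t-H'_J\qquad(t\ge J).$$

This contradicts the induction hypothesis. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

We first construct the four spiral coordinates, then the fifth coordinate, and then the loss.

**Lemma 4.** *There are sequences in $\mathbb R^4$ that follow Algorithm 1 on $[-1,1]^4$ from $x_0=0$, with vectors $g_k$ in place of $\nabla f(y_k)$ and with unique FW steps, such that:*

*(a) $\|g_k-y_k\|\le C_0/(k+1)$ for some $C_0>0$ and all $k\ge0$;*

*(b) $\|x_k\|\asymp\|y_k\|\asymp k^{-1/2}$;*

*(c) for every $K>0$ there are positive integers $N,j_0$ such that $\|y_k-y_j\|\ge K/(j+1)$ whenever $j\ge j_0$ and $k>j+N$.*

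*Proof.* Index the coordinates by $(b,\iota)\in\{1,2\}\times\{0,1\}$, and work in one of them. Put $\tau_0=0$ and $\tau_i=b(2i+\iota)^2$ for $i\ge1$. For $\tau_i<k\le\tau_{i+1}$, define

$$v_k=(-1)^i,\qquad \omega_k=\tfrac{(-1)^i}{2}\big(k-\tau_i-\tfrac12\big)\big(k-\tau_{i+1}-\tfrac12\big),\qquad \theta_k=\delta_k^2\omega_k.$$

Set $x_0=v_0=\theta_0=0$, define $y_k$ and $x_k$ by Lines 1 and 4, and put $g_k=\theta_k+(\theta_{k+1}-\theta_k)/\delta_k$. Then Line 2 holds. Line 3 holds with a unique minimizer, since $\theta_kv_k<0$ for $k\ge1$.

Now let $i\ge1$ and $s_i=2i+1+\iota$. The block $(\tau_i,\tau_{i+1}]$ has length $l_i=4bs_i$ and midpoint $m_i=b(s_i^2+1)$. For $k$ in this block, $k\asymp i^2$, $l_i=\mathcal O(\sqrt k)$ and $\omega_k=\mathcal O(k)$.

*The vectors $g_k$.* For $\tau_i<k<\tau_{i+1}$ we have $\omega_{k+1}-\omega_k=(-1)^i(k-m_i)$. For $k=\tau_{i+1}$ the difference is $(-1)^i(l_i+l_{i+1}-1)/4=(-1)^i(k-m_i)+\mathcal O(1)$. Since $\delta_{k+1}^2-\delta_k^2=\mathcal O(k^{-3})$,

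$$g_k=(-1)^i\delta_k(k-m_i)+\mathcal O(1/k). \tag{6}$$

*The iterates.* By (3), $A_kx_k=\sum_{j=1}^k(A_j-A_{j-1})v_j$. For $i\ge1$, the quantity $p(i)=A_{\tau_{i+1}}-A_{\tau_i}$ is a polynomial in $i$ of degree $2\alpha-1$. Let $R$ be the polynomial with $R(i)+R(i+1)=p(i)$. Then $R(i)=p(i)/2+\mathcal O(i^{2\alpha-2})$.

The sum over complete blocks telescopes to $A_{\tau_i}x_{\tau_i}=-(-1)^iR(i)+\mathcal O(1)$. Therefore

$$A_kx_k=(-1)^i\big[A_k-\tfrac12(A_{\tau_i}+A_{\tau_{i+1}})\big]+\mathcal O(k^{\alpha-1}).$$

Taylor expansion of the polynomial $A$ at $k$ shows that the bracket equals $\delta_kA_k(k-m_i)+\mathcal O(k^{\alpha-1})$. Thus $x_k$ also has the expansion (6). So does $y_k=x_k+\mathcal O(1/k)$, which proves (a).

*The spirals.* Let $\Lambda$ be the triangle wave with $\Lambda(s)=(-1)^i(s-2i-1)$ on $[2i,2i+2]$, and let $\Gamma(s)=(\Lambda(s),\Lambda(s-1))$. With $s=\sqrt{k/b}$ we have $k-m_i=2bs(s-s_i)+\mathcal O(1)$. Hence, for both $x_k$ and $y_k$, the pair of coordinates with a given $b$ equals

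$$2\alpha\sqrt{b/k}\;\Gamma\big(\sqrt{k/b}\big)+\mathcal O(1/k). \tag{7}$$

The curve $\Gamma$ travels around the square $\|z\|_1=1$, covering one side per unit time. This proves (b). Checking points on the same side, on adjacent sides and on opposite sides also gives

$$\|\Gamma(s)-\Gamma(s')\|_1\ge\operatorname{dist}(s-s',4\mathbb Z). \tag{8}$$

*Separation.* Suppose that $1\le j<k$ and $\|y_k-y_j\|<K/(j+1)$. By (7), there is $C_1$, independent of $j$ and $k$, such that

$$\big\|j^{-1/2}\Gamma(\sqrt{j/b})-k^{-1/2}\Gamma(\sqrt{k/b})\big\|_1\le C_1/j\qquad(b=1,2).$$

Comparing norms gives $j^{-1/2}-k^{-1/2}\le C_1/j$. For large $j$ it follows that $k\le4j$ and $\sigma:=\sqrt k-\sqrt j\le2C_1$. It also follows that $\|\Gamma(\sqrt{j/b})-\Gamma(\sqrt{k/b})\|_1\le2C_1/\sqrt j$.

By (8), $\sigma$ is within $3C_1/\sqrt j$ of both $4\mathbb Z$ and $4\sqrt2\,\mathbb Z$. These discrete sets meet only at zero, and $\sigma$ is bounded. For large $j$ this forces $\sigma\le3C_1/\sqrt j$, so $k-j=\sigma(\sqrt k+\sqrt j)\le9C_1$. This proves (c). ∎

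**Lemma 5.** *For all positive integers $N,j_0$ there are $\zeta\in(0,1)$ and $\kappa>0$ with the following property. AFW for $\frac12(x-\zeta)^2$ on $[0,1]$, started at $0$, has unique FW steps and no iterate equal to $\zeta$. Its query points $z_k$ satisfy*

$$|z_k-z_j|\ge\frac{\kappa}{j+1}\quad\text{for all }j<k\text{ such that }j<j_0\text{ or }k\le j+N.$$

*Proof.* Write $p_k$ for the iterates and $q_k\in\{0,1\}$ for the FW steps. For each finite sequence of FW steps, $p_k$ is independent of $\zeta$, and $\theta_k$ is a nonconstant affine function of $\zeta$ when $k\ge1$. Excluding countably many $\zeta$ therefore gives the first two claims.

By Lemma 1, $|p_k-\zeta|$ and $|z_k-\zeta|$ are at most $C_2/\sqrt k$, with $C_2$ independent of $\zeta$. Since $z_0=0<\zeta$, we have $q_1=1$. Thus $p_k$ and $z_k$ are positive for $k\ge1$. They converge to $\zeta$, so both are bounded away from zero for $k\ge1$.

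*Nearby indices.* For $1\le i\le N$, unrolling the recursion gives

$$z_{j+i}=\pi p_j+\sum_{r=1}^{i+1}\lambda_rq'_r,\qquad \pi=\prod_{r=0}^{i}(1-\delta_{j+r}),\qquad \lambda_r=\delta_{j+r-1}\prod_{r'=r}^{i}(1-\delta_{j+r'}),$$

where $q'_r=q_{j+\min\{r,i\}}$. Since $z_j=(1-\delta_j)p_j+\delta_jq_j$, the number $(z_{j+i}-z_j)/\delta_j$ is an integer minus

$$\rho=\frac{1-\delta_j-\pi}{\delta_j}\,p_j+\sum_{r=1}^{i+1}\Big(1-\frac{\lambda_r}{\delta_j}\Big)q'_r.$$

As $j\to\infty$, the coefficient of $p_j$ tends to $i$. The other coefficients are nonnegative and tend to zero. Hence there is $j_1\ge j_0$, independent of $\zeta\le1/(8N)$, such that $p_j/2\le\rho\le1/2$ for $j\ge j_1$. For these $j$ we get $|z_{j+i}-z_j|\ge\delta_jp_j/2$.

*Early indices.* Let $\hat z_k$ be the query points generated by $q_1=1$ and $q_2=q_3=\dots=0$. They do not depend on $\zeta$, and $\hat z_1>\hat z_2>\dots>0$. Choose $k_1>j_1$ with $C_2/\sqrt{k_1}\le\hat z_{j_1}/2$.

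Along this sequence of FW steps, each $\theta_k$ with $2\le k\le k_1$ has a positive limit as $\zeta\to0$. We can therefore choose $\zeta\le\min\{1/(8N),\hat z_{j_1}/2\}$, outside the excluded set, so that the actual run follows it through index $k_1$. Then $z_k\le\hat z_{j_1}$ for all $k\ge j_1$.

It follows that $z_j-z_k\ge\hat z_j-\hat z_{j+1}>0$ whenever $1\le j<j_1$ and $k>j$. For $j=0$ we have $\inf_{k\ge1}(z_k-z_0)>0$. A sufficiently small $\kappa$ now covers all cases. ∎

**Proof of Theorem 1.** Fix an infinitely differentiable function $\chi$ on $\mathbb R^5$, supported in the unit ball and equal to one near zero. There is $C_\chi$ such that, for all $e$ and $r>0$, the Hessian of $x\mapsto\langle e,x\rangle\chi(x/r)$ has norm at most $C_\chi\|e\|/r$.

Put $K=2C_\chi C_0/\epsilon$. Take $N,j_0$ from Lemma 4, then $\zeta,\kappa$ from Lemma 5, and set $M=K/\kappa$. Marking the sequences of Lemma 4 with a prime, define

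$$x^*=(0,M\zeta),\qquad y_k=(y'_k,Mz_k),\qquad e_k=(g'_k-y'_k,\,0),\qquad r_k=\frac{K}{2(k+1)},$$

$$f(x)=\tfrac12\|x-x^*\|^2+\psi(x),\qquad \psi(x)=\sum_{k\ge0}\langle e_k,x-y_k\rangle\,\chi\Big(\frac{x-y_k}{r_k}\Big).$$

*Part (i).* The two lemmas give $\|y_k-y_j\|\ge2r_j$ for all $j<k$. Letting $k\to\infty$ gives $\|x^*-y_j\|\ge2r_j$. The closed balls with centers $y_k$ and radii $r_k$ are therefore disjoint, avoid $x^*$, and accumulate only at $x^*$. So $\psi$ is infinitely differentiable away from $x^*$, with $\|\nabla^2\psi\|\le\sup_kC_\chi\|e_k\|/r_k\le\epsilon$.

On the $k$th ball, $\psi=\mathcal O(k^{-2})$ and $\nabla\psi=\mathcal O(k^{-1})$. For large $k$, Lemma 4(b) gives $\|x-x^*\|\ge c/\sqrt k$ there. Hence $\psi(x)=\mathcal O(\|x-x^*\|^4)$ and $\nabla\psi(x)=\mathcal O(\|x-x^*\|^2)$. Thus $\psi$ is twice differentiable at $x^*$, with zero gradient and Hessian. This proves (i), and shows that $f$ is $\mu$-strongly convex with $\mu=1-\epsilon$ and minimizer $x^*$.

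*Part (ii).* We have $\nabla f(y_k)=y_k-x^*+e_k=(g'_k,M(z_k-\zeta))$. FW steps on a box are solved coordinatewise. By induction, AFW therefore follows the two constructed runs, and $x_k=(x'_k,Mp_k)$. Lemma 4(b) and $p_k\ne\zeta$ give $\|x_k-x^*\|^2\ge c/k$ for all $k\ge1$. Strong convexity gives (ii).

*Part (iii).* We include the standard argument. Let $\mathcal X$ contain the ball of radius $r$ about $x^*$, and let $d_k=f(x_k)-f(x^*)$ along an FW run. Then

$$\langle\nabla f(x_k),x_k-v_{k+1}\rangle\ge d_k+r\|\nabla f(x_k)\|\ge d_k+r\sqrt{2\mu d_k}.$$

By smoothness and (3), the sequence $E_k=t_k^2d_k$ satisfies $E_{k+1}\le E_k-r\sqrt{2\mu E_k}+LD^2/2$. It is therefore bounded. ∎

### B.2 Proof of Corollary 1

(i) Use the loss $f(x)+\frac12(s+1)^2$ on $\mathcal X\times[0,1]$, starting at zero. Both methods stay on the facet $s=0$ and repeat their five-dimensional runs. The gradient at the minimizer $(x^*,0)$ exposes exactly this facet.

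(ii) The box has 16 pairs of opposite vertices, so it is the image of the unit $\ell_1$ ball of $\mathbb R^{16}$ under an affine map $\mathcal T$. Use the loss $f\circ\mathcal T$ and start at a feasible preimage of zero. The map $\mathcal T$ sends each run of either method to a run of the same method on the box.

(iii) The proofs of Lemmas 1 and 4 hold unchanged with $y_k=x_k$. In Lemma 5 we now have $z_k=p_k$. The products end at $i-1$, the sum has $i$ terms, and the coefficient of $p_j$ in $\rho$ is $(1-\pi)/\delta_j\to i$. The rest of the proof is the same. ∎

## C Proofs for Section 5

AFW commutes with invertible affine changes of variables, and $W_k$ is invariant under them. We may therefore assume that

$$x^*=0,\qquad f(0)=0,\qquad \nabla^2f(0)=I.$$

Put $g^*=\nabla f(0)$. Optimality gives $\langle g^*,x\rangle\ge0$ on $\mathcal X$. On a ball about zero we have $\frac12I\preceq\nabla^2f\preceq2I$.

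The minimizer is unique, so Lemma 1 gives $x_k\to0$, $y_k\to0$ and $\theta_k\to g^*$. Since $V$ is finite, $\langle g^*,v_k\rangle=0$ for all large $k$. With (3), this implies

$$0\le t_k^2\langle g^*,x_k\rangle\le C. \tag{9}$$

Let $F$ be the face of $\mathcal X$ containing zero in its relative interior. Put $V_0=V\cap F$, and let $P$ be the orthogonal projection onto $U=\operatorname{span}F$. Then $Pg^*=0$. The size of the rescaled state along $F$ is

$$Z_k=\|P\nabla f(x_k)\|/\delta_k+\|P\theta_k\|/\delta_k^2.$$

### C.1 Proof of Theorem 2

We first show that the energy falls while $Z_k$ is large and the FW steps stay in $F$. We then show that steps outside $F$ are too rare to offset this.

**Lemma 6.** *There is an integer $T\ge1$ with the following property. If $k\ge T$, $Z_k\ge T$ and $v_k,\dots,v_{k+T}\in V_0$, then $W_{k+t}\le W_k-1$ for some $1\le t\le T$.*

*Proof.* Otherwise, for each $n$ there is an index $k_n\ge n$ that violates the statement with $T=n$. For $0\le j\le n$ and $k=k_n+j$, set

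$$u_j^n=\frac{P\nabla f(x_k)}{\delta_{k_n}},\qquad w_j^n=\frac{A_k\,P\theta_k}{A_{k_n}\delta_{k_n}^2},\qquad v_j^n=v_k.$$

Continuity of the Hessian at zero gives

$$\nabla f(x_{k+1})-\nabla f(x_k)=\delta_k\big(v_{k+1}+o(1)\big),\qquad \nabla f(y_k)-\nabla f(x_k)=\delta_k\big(v_k+o(1)\big).$$

Also $A_{k+1}\theta_{k+1}=A_k\theta_k+A_{k+1}\delta_k\nabla f(y_k)$. Hence (5) holds with $S=V_0$ and $\gamma_j^n=A_{k+1}\delta_k/(A_{k_n}\delta_{k_n})$. Apply Lemma 3, and put $\varrho=\operatorname{dist}(0,\operatorname{aff}S')$.

We claim that $\varrho>0$. If both $w_J^n$ and $w_{J+1}^n$ were bounded, then (5) would bound $u_J^n$, and then $u_0^n$ and $w_0^n$. This contradicts $Z_{k_n}\ge n$. So for some $j\in\{J,J+1\}$, along a subsequence, $\|w_j^n\|\to\infty$ and $w_j^n/\|w_j^n\|$ converges to a unit vector $\nu\in U$.

By Lemma 3(b), $\nu\perp U'$, so $\langle\nu,\cdot\rangle$ is constant on $\operatorname{aff}S'$. The eventual value of $v_j^n$ lies in $S'$ and minimizes $\langle\nu,\cdot\rangle$ over $F$. This minimum is negative, because zero is in the relative interior of $F$. Thus $0\notin\operatorname{aff}S'$, proving the claim.

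Continuity of the Hessian also gives

$$\delta_k^{-2}B_k(x_{k+1})=\tfrac12\|v_{k+1}-v_k\|^2+o(1),\qquad \delta_k^{-2}B_k(x_k)=\tfrac12\|v_k\|^2+o(1).$$

For fixed $j\ge J$, the product $\langle w_j^n,v_{j+1}^n-v_j^n\rangle$ is bounded by Lemma 3(b). Therefore $\Delta_{k_n+j}=h(w_j^n,v_j^n,v_{j+1}^n)+o(1)$.

By the choice of $k_n$ and Lemma 1, $\sum_{j<t}\Delta_{k_n+j}>-1$ for $1\le t\le n$. Bounding the first $J$ terms by Lemma 1 and letting $n\to\infty$ gives

$$-1\le\tfrac J2LD^2+H'_t-H'_J-\tfrac12(t-J)\varrho^2\qquad(t>J).$$

So $\liminf H'_t/t>0$, contradicting Lemma 2. ∎

**Lemma 7.** *There are $c,C>0$ such that the following holds for all large $n$. If $n/2\le s\le s'\le n$ and $v_s,\dots,v_{s'}\in V_0$, then*

$$W_{s'}\le W_s-c\,\frac{s'-s}{n}\,W_s+C.$$

*Proof.* Let $j$ be the last index in $[s,s']$ with $Z_j<T$, or let $j=s$ if there is none. Starting at $j+1$, apply Lemma 6 repeatedly until fewer than $T$ steps remain. Bound the at most $T$ uncovered steps by Lemma 1. This gives

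$$W_{s'}\le W_j-(s'-j)/T+C. \tag{10}$$

We next show that

$$W_j\le\Big(1-\frac{j-s}{8n}\Big)W_s+C. \tag{11}$$

This is trivial for $j=s$, so assume $j>s$. Then $Z_j<T$. Put $\rho=A_s/A_j$. By (3), $\rho t_j^2\le t_s^2$. Moreover $\rho\le(s+\beta-1)/(j+\beta-1)$, so $1-\rho\ge(j-s)/(2n)$.

The FW steps between $s$ and $j$ lie in $U$, and hence $x_j-\rho x_s\in U$. Local strong convexity yields

$$f(\rho x_s)\ge f(x_j)+\langle P\nabla f(x_j),\rho x_s-x_j\rangle+\tfrac14\|\rho x_s-x_j\|^2\ge f(x_j)-\|P\nabla f(x_j)\|^2.$$

Since $v_j\in U$, $Z_j<T$ and $t_j\delta_j\le1$, we obtain $W_j\le t_j^2f(\rho x_s)+T^2+TD$.

The local Hessian bounds also give

$$f(\rho x_s)\le\rho f(x_s)-\tfrac14\rho(1-\rho)\|x_s\|^2,\qquad \|x_s\|^2\ge f(x_s)-\langle g^*,x_s\rangle.$$

Combining these with $\rho t_j^2\le t_s^2$,

$$t_j^2f(\rho x_s)\le\Big(1-\frac{1-\rho}{4}\Big)t_s^2f(x_s)+\tfrac14t_s^2\langle g^*,x_s\rangle.$$

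Now (9) and $t_s^2f(x_s)\le W_s$ prove (11).

Finally, $W_s=\mathcal O(n)$ by Lemma 1, so $(s'-j)/T\ge c(s'-j)W_s/n$. Adding (10) and (11) completes the proof. ∎

**Proof of Theorem 2.** Suppose that $W_k$ is unbounded. Then there are arbitrarily large $n$ for which $m:=W_n=\max_{k\le n}W_k$, and $m\to\infty$ along these indices. Let $N$ be the number of $k\in[n/2,n]$ with $v_k\notin V_0$.

Every face of a polytope is exposed. So there is a vector $a$ with $\langle a,v\rangle=0$ on $V_0$ and $\langle a,v\rangle\ge1$ on $V\setminus V_0$; take $a=0$ if $F=\mathcal X$. For $k\in[n/2,n]$, the weight of $v_k$ in the convex combination $x_n$ is $(A_k-A_{k-1})/A_n\ge c/n$. Since $\|x_n\|^2\le4f(x_n)$ for large $n$,

$$N\le Cn\langle a,x_n\rangle\le Cn\|x_n\|\le C\sqrt m=\mathcal O(\sqrt n). \tag{12}$$

The indices in $[n/2,n]$ with $v_k\in V_0$ form at most $N+1$ maximal intervals $[s,s']$. At most $2N$ steps $k\to k+1$ of $[n/2,n]$ lie in none of them. By (12), their total length is at least $n/4$ for large $n$.

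By Lemmas 1 and 7, each interval and each remaining step raises the energy by at most a constant. At the start of every interval we therefore have $W_s\ge m-C(N+1)\ge m/2$, once $m$ is large. Summing Lemma 7 over the intervals and Lemma 1 over the remaining steps gives

$$m=W_n\le W_{\lceil n/2\rceil}-\frac{cm}{8}+C(N+1)\le m-\frac{cm}{8}+C(\sqrt m+1).$$

This is impossible for large $m$. ∎

### C.2 Proof of Theorem 3

Theorem 2 gives $\|x_k\|+\|y_k\|=\mathcal O(1/k)$ and $-\langle\theta_k,v_k\rangle=\mathcal O(k^{-2})$. Put $a_j=A_{j+1}-A_j\asymp j^{\alpha-1}$. Then

$$A_k\theta_k=\sum_{j<k}a_j\nabla f(y_j),\qquad A_k\bar y_k=A_0x_0+\sum_{j<k}a_jy_j,\qquad \frac1{A_k}\sum_{j<k}\frac{a_j}{(j+1)^2}=\mathcal O(\eta_k). \tag{13}$$

(i) By the definition of $\Psi_k$,

$$f(0)-\Psi_k(v_k)=\frac{1}{A_k-A_0}\Big[\sum_{j<k}a_jB_j(0)-A_k\langle\theta_k,v_k\rangle\Big].$$

Since $B_j(0)\le\frac L2\|y_j\|^2$, this is $\mathcal O(\eta_k)$ by (13). Adding $f(x_k)-f(0)=\mathcal O(k^{-2})$ proves (i).

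(ii) The face $F$ contains a ball of $U$ about zero, of some radius $r>0$. Hence

$$r\|P\theta_k\|\le-\langle\theta_k,v_k\rangle=\mathcal O(k^{-2}).$$

The Lipschitz Hessian and $Pg^*=0$ give $P\nabla f(y_j)=Py_j+\mathcal O((j+1)^{-2})$. By (13), $P\bar y_k=P\theta_k+\mathcal O(\eta_k)=\mathcal O(\eta_k)$.

Under strict complementarity, $\langle g^*,v_k\rangle=0$ implies $v_k\in F$. So $A_k(I-P)x_k$ is eventually constant, and $(I-P)y_k=\mathcal O(k^{-\alpha})$. By (13), $(I-P)\bar y_k=\mathcal O(k^{-\alpha}\ln k)$.

Together these bounds give $\|\bar y_k\|=\mathcal O(\eta_k)$. Smoothness then yields

$$f(\bar y_k)\le\langle g^*,(I-P)\bar y_k\rangle+\tfrac L2\|\bar y_k\|^2=\mathcal O\big(\|g^*\|k^{-\alpha}\ln k+\eta_k^2\big).\qquad∎$$
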